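# The Optimal Unified Convergence Criterion for Inexact Newton Method with Initial Tolerance at Most 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact Newton method with residual controls of order $1+\kappa$, $0\le\kappa\le1$, is studied under the weak Lipschitz condition with a nondecreasing function $L$. Let $\alpha$ be the length of the first Newton step, $b$ Wang's constant for $L$, and $\theta\in(0,1/4]$ the relative tolerance at the first step. The least factor $\Psi(\theta)$ such that $\Psi(\theta)\alpha<b$ ensures convergence for all such $L$ and all Banach spaces is determined exactly. It equals $1+\theta+\theta^3/(1-\theta)^2$ for linear controls and $1+\theta+\theta^5+O(\theta^6)$ for quadratic controls. The lower bound comes from a 2-cycle in dimension three. On a given real Banach space, the factor can be lowered to $1+\theta$ for all small $\theta$ if and only if the space is uniformly nonsquare.

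## 1. Introduction

Let $X\ne\{0\}$ and $Y$ be real Banach spaces, and let $F:D\subseteq X\to Y$ be continuously Fréchet differentiable. To solve

$$F(x)=0,\tag{1.1}$$

Newton's method starts at $\bar x_0=x_0$ and computes

$$\bar x_{n+1}=\bar x_n-F'(\bar x_n)^{-1}F(\bar x_n).\tag{1.2}$$

The inexact Newton method [1] leaves a residual in each linear equation:

$$F'(x_n)(x_{n+1}-x_n)=-F(x_n)+r_n,\quad n=0,1,2,\ldots.\tag{1.3}$$

We use the affine invariant controls of Shen and Li [2],

$$\|F'(x_0)^{-1}r_n\|\le\eta\,\|F'(x_0)^{-1}F(x_n)\|^{1+\kappa},\quad 0\le\kappa\le1,\tag{1.4}$$

and write $\alpha=\|F'(x_0)^{-1}F(x_0)\|>0$ and $\theta=\eta\alpha^\kappa$. Thus $\theta$ is the relative residual allowed at the first step.

Our hypothesis on $F$ is Wang's weak Lipschitz condition [3]: $B(x_0,R)\subseteq D$, $F'(x_0)$ is invertible, and

$$\|F'(x_0)^{-1}(F'(x')-F'(x))\|\le\int_{\rho(x)}^{\rho(x)+\|x'-x\|}L(u)\,du\quad\text{if }\rho(x)+\|x'-x\|<R.\tag{1.5}$$

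Here $\rho(x)=\|x-x_0\|$, and $L$ is positive, nondecreasing and integrable on $[0,R]$. Put

$$\Lambda(t)=\int_0^tL(u)\,du,\qquad \bar r=\max\{t\le R:\Lambda(t)\le1\},\qquad b=\int_0^{\bar r}(1-\Lambda(t))\,dt.\tag{1.6}$$

Wang's criterion for Newton's method is $\alpha\le b$. It involves $L$ only through $b$, and it contains the criteria of Kantorovich and Smale type.

For (1.3), criteria of Kantorovich type were given in [2, 4], and one of Smale type in [5]. Under the general condition (1.5), the case $\kappa=1$ was treated by Xu, Xiao and Liu [6], and the case $\kappa=0$ by Ferreira and Svaiter [7]. Both of these criteria force $b\ge(1+2\theta)\alpha$ (see Remark 3.3). Later refinements use more information on $F$, such as a center majorant [8] or a restricted domain [9]. Absolute errors in the steps are considered in [10].

We ask how far the unified criterion of [6] can be improved, that is, by what factor inexactness must reduce Wang's constant. Say that the method *succeeds* if, for every choice of residuals satisfying (1.4), the iterates are well defined and converge to a solution of (1.1). For fixed $\kappa$, let $\Psi_X(\theta)$ be the infimum of all $c\ge1$ such that the method succeeds for every problem on $X$ satisfying (1.5), $\eta\alpha^\kappa=\theta$ and $c\alpha<b$. Here $Y$, $R$ and $L$ are arbitrary. For $0<\theta\le1/4$ we prove that

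$$\max_X\Psi_X(\theta)=\Psi(\theta):=1+\theta+\theta\,\Gamma,\tag{1.7}$$

where

$$\Gamma=\max_{0\le y\le1/4}\frac{4yZ(y)}{(1-Z(y))^2},\qquad Z(y)=[\theta(1+y)]^{1+\kappa}-y.\tag{1.8}$$

The part $1+\theta$ accounts for the first step, whose length can be $(1+\theta)\alpha$. All later residuals together cost only $\theta\Gamma$, which is about $\theta^5$ when $\kappa=1$, and an example shows that this cost cannot be reduced. We also prove that $\Psi_X(\theta)=1+\theta$ for all small $\theta$ exactly when $X$ is uniformly nonsquare in the sense of James [11].

The range $\theta\le1/4$ includes every problem covered by [6]; we do not determine the factor for $1/4<\theta<1$. Optimality always refers to the class of all $L$, and is not claimed for an individual $L$.

Three classical ideas enter the proofs. We measure the perturbed iteration against the exact one, as in rounding error analysis (cf. [12]). We renormalize at each Newton iterate, as in Kantorovich's recurrence relations. Finally, we use a 2-cycle to prove optimality, as is done for the local convergence radius in [13, 14].

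Section 2 contains the scalar inequality on which the argument rests. The criterion is proved in Section 3 and its optimality in Section 4. Section 5 treats two special choices of $L$.

## 2. Preliminaries

From now on $\kappa\in[0,1]$ is fixed and $0<\theta\le1/4$. Replacing $F$ by $F'(x_0)^{-1}F$, we assume that $F'(x_0)=I$. If $\rho(x)\le t$, $\|x'-x\|\le v$ and $t+v<\bar r$, then (1.5), the monotonicity of $L$ and Banach's lemma give

$$\|F'(x')-F'(x)\|\le\Lambda(t+v)-\Lambda(t),\qquad\|F'(x)^{-1}\|\le\frac1{1-\Lambda(t)}.\tag{2.1}$$

Define

$$h(t)=\alpha-t+\int_0^t\Lambda(u)\,du,\qquad t_0=0,\qquad t_{n+1}=t_n-\frac{h(t_n)}{h'(t_n)}.\tag{2.2}$$

The first lemma is Wang's theorem [3, Theorem 3.1], in the form given by [6, Lemmas 2.2 and 3.1 and the proof of Theorem 3.2] with $\eta=\lambda=0$.

**Lemma 2.1.** *Assume (1.5) and $\alpha<b$. Then $\{t_n\}$ increases to the zero $t^*\in(0,\bar r)$ of $h$, the sequence (1.2) converges to a solution $x^*$ of (1.1), and*

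$$\|\bar x_{n+1}-\bar x_n\|\le t_{n+1}-t_n,\qquad\|F(\bar x_n)\|\le h(t_n).$$

**Lemma 2.2.** *Let $\epsilon=\theta^{1+\kappa}$. Then*

$$\epsilon^2\le\Gamma\le\frac{\epsilon^2}{(1-\theta)(1-\epsilon)^2}<1,\tag{2.3}$$

*and $\Gamma=\theta^2/(1-\theta)^2$ if $\kappa=0$. Every maximizer $y$ in (1.8) satisfies $y>0$, $Z(y)>0$ and $6y\le1-Z(y)$.*

*Proof.* On $[0,1/4]$ we have $\theta(1+y)<1/e$. Since $(1+\kappa)e^{-\kappa}\le1$, it follows that $-1\le Z'\le\theta-1$. Hence

$$\epsilon-y\le Z(y)\le\epsilon-(1-\theta)y.\tag{2.4}$$

The left inequality at $y=\epsilon/2$ gives the lower bound in (2.3), and the right inequality gives the upper bound. If $\kappa=0$, the function in (1.8) equals $4j(\theta-j)/(1-\theta)^2$ with $j=y/(1+y)$, and it is largest at $j=\theta/2$.

Let $y$ be a maximizer and $z=Z(y)$. Both are positive because $\Gamma>0$. The logarithmic derivative at $y$ is nonnegative, and $Z'\le-3/4$, so $3y/4\le z(1-z)/(1+z)$. Also $3y\le1-4z$ by (2.4). Therefore

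$$\frac{6y}{1-z}\le\min\left\{\frac{8z}{1+z},\ \frac{2(1-4z)}{1-z}\right\}.$$

The first entry is at most $1$ for $z\le1/7$, and the second is at most $1$ for $z\ge1/7$. □

Next let $M$ be continuous, convex and strictly increasing on $[0,T]$, with $M(0)=0$ and $M(T)\le1$. Suppose that

$$0\le a\le\frac1\theta,\qquad\Delta\ge0,\qquad\int_0^T(1-M(u))\,du>a+1+\Delta.\tag{2.5}$$

Then $T>a+1$, and we associate with $(M,a)$ the numbers

$$\begin{gathered}q=M(a),\quad p=1-q,\quad H=\int_0^aM(u)\,du,\quad s=H+q,\\ m=\frac{M(a+1)-q}{p},\quad z=1-2m,\quad y=\int_a^{a+1}(M(u)-q)\,du,\\ E=[\theta(1+y+s)]^{1+\kappa}-y+m(H-q).\end{gathered}\tag{2.6}$$

**Lemma 2.3.** *Assume (2.5), and let $\ell$ be the left derivative of $M$ at $a+1$. Then $0<m<1/2$ and $\ell<1/(2y)$. If moreover $E\ge z$, then $\Delta<\Gamma$ and $y,z,s<5\theta$.*

*Proof.* Clearly $0<m<1$. By convexity,

$$2\theta H\le q,\qquad\frac{p^2m^2}{2\ell}\le y\le\frac{pm}2.\tag{2.7}$$

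The integral of $1-M$ over $[0,a+1]$ equals $a+1-s-y$. Since $M$ lies above its tangent at $a+1$, the integral over $[a+1,T]$ is at most $p^2(1-m)^2/(2\ell)$. Thus (2.5) and (2.7) give

$$\Delta+s+y<\frac{p^2(1-m)^2}{2\ell}\le\frac{y(1-m)^2}{m^2}.$$

This proves $\ell<1/(2y)$ and

$$\Delta+s<\frac{yz}{m^2}.\tag{2.8}$$

In particular $z>0$, that is, $m<1/2$.

Put $S=1+y+s$. From (2.7) and (2.8),

$$2m(H+1)<p,\qquad S\le\frac12\Big(m+\frac1m\Big).\tag{2.9}$$

The first inequality in (2.7) also gives $q\ge2\theta s/(1+2\theta)\ge4\theta s/3$. Hence

$$H-q\le ks,\qquad k:=1-\tfrac83\theta.\tag{2.10}$$

Finally, $\theta S\le\theta(1+y+q)+q/2\le1$, so

$$E\le\theta S-y+m(H-q).\tag{2.11}$$

We now assume $E\ge z$ and distinguish three cases.

*Case 1: $m\le1/4$.* Inserting $\theta H\le q/2$ and $mH<p/2-m$ in (2.11), we get

$$E<\theta(1+q)+\tfrac12-m-mq=z+\big[\theta(1+q)+m(1-q)-\tfrac12\big]\le z,$$

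a contradiction.

*Case 2: $1/4<m\le3/8$.* By (2.8), (2.10) and (2.11),

$$E<\theta+y\left[\theta-1+\frac{(\theta+km)z}{m^2}\right].$$

The right side is affine in $y\in[0,m/2]$. At $y=0$ it equals $\theta\le1/4\le z$. At $y=m/2$ it equals

$$\frac\theta2\Big(m+\frac1m\Big)-\frac m2+\frac{kz}2.$$

This is affine in $\theta$. Its value at $\theta=0$ is $(z-m)/2<z$, and its value at $\theta=1/4$ is $z+(31m^2-20m+3)/(24m)$. The quadratic is negative at $m=1/4$ and at $m=3/8$, hence between them. So $E<z$, again a contradiction.

*Case 3: $3/8<m<1/2$.* Now $S<1.53$ by (2.9). On $[0,S]$ the derivative of $v\mapsto(\theta v)^{1+\kappa}$ is therefore at most $(1+\kappa)2^{-\kappa}\theta\le6\theta/5$. Consequently,

$$z\le E\le Z(y)+\big(\tfrac65\theta+km\big)s\le Z(y)+\big(m+\tfrac1{20}\big)s.$$

The function $V(v)=4yv/(1-v)^2$ is convex on $(-1,1)$, and

$$V(z)=\frac{yz}{m^2},\qquad0<V'(z)=\frac{y(1-m)}{m^3}\le\frac{1-m}{2m^2}.$$

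It follows that

$$V(z)-V(Z(y))\le\frac{(1-m)(m+1/20)}{2m^2}\,s\le s,$$

since the coefficient decreases in $m$ and equals $17/18$ at $m=3/8$. As $y\le1/4$, (2.8) yields $\Delta<V(z)-s\le V(Z(y))\le\Gamma$.

In this case we also have $ms<yz/m<2y/3$, so (2.11) gives $z+y/3<1.53\,\theta$. Together with $s<z/(2m)<4z/3$, this proves $y,z,s<5\theta$. □

## 3. Semilocal Convergence Analysis

Assume (1.5), put $w=\theta\alpha$, and suppose that

$$b-\alpha>(1+\Delta)w\quad\text{for some }\Delta\ge0.\tag{3.1}$$

Let $p_n=1-\Lambda(t_n)$. For $n\ge1$ define

$$d_n=\frac w{p_{n-1}},\qquad M_n(u)=\frac{\Lambda(t_{n-1}+d_nu)-\Lambda(t_{n-1})}{p_{n-1}},\qquad a_n=\frac{t_n-t_{n-1}}{d_n},\qquad T_n=\frac{\bar r-t_{n-1}}{d_n}.$$

Then $a_n=h(t_{n-1})/w\le1/\theta$ and

$$\int_0^{T_n}(1-M_n(u))\,du=\frac{h(t_{n-1})-h(\bar r)}w=a_n+\frac{b-\alpha}w.$$

Thus (2.5) holds. We call the numbers (2.6) associated with $(M_n,a_n)$ the *parameters of step $n$*. Note that $p=p_n/p_{n-1}$ and $H=h(t_n)/w$.

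We also admit $n=\infty$, replacing both $t_{n-1}$ and $t_n$ by $t^*$. Then (2.5) still holds, $a=q=H=0$, and the parameters are the limits of those of the finite steps.

The error will be measured by

$$e_n=x_n-\bar x_n,\qquad\nu_n=\frac{\|F'(\bar x_{n-1})e_n\|}w.$$

Since $F'(x_0)e_1=r_0$, we have $\nu_1\le1$.

**Lemma 3.1.** *Assume (1.4), (1.5) and (3.1). Let $n\ge1$ and $\nu_n\le1$. Then $x_n\in B(x_0,\bar r)$, $F'(x_n)$ is invertible, and, with the parameters of step $n$,*

$$(1-m)\nu_{n+1}\le\big[\theta\big(H+(1+q+y)\nu_n\big)\big]^{1+\kappa}+(pm-y+mH)\nu_n.\tag{3.2}$$

*In particular, $\nu_{n+1}<1$ if $E<z$.*

*Proof.* By (2.1), $\|e_n\|\le d_n\nu_n$. Since $T_n>a_n+1$, we get $\rho(x_n)\le t_n+d_n<\bar r$, so $F'(x_n)$ is invertible.

We pass to the *units of step $n$*: the norm in the domain of $F$ is divided by $d_n$, the norm in the range is divided by $w$, and operator norms change accordingly. Put

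$$A=F'(\bar x_n),\qquad N(u)=F(\bar x_n+u)-F(\bar x_n)-Au,\qquad\mu(v)=M_n(a_n+v)-q.$$

In these units, (1.4), (2.1) and Lemma 2.1 give

$$\begin{gathered}\|r_j\|\le(\theta\|F(x_j)\|)^{1+\kappa},\qquad\|e_n\|\le\nu_n,\qquad\|F(\bar x_n)\|\le H,\\ \|A^{-1}\|\le1/p,\qquad\|A-F'(\bar x_{n-1})\|\le q,\qquad\|N'(u)\|\le\mu(\|u\|)\quad(\|u\|\le1).\end{gathered}\tag{3.3}$$

Since $\mu(1)=pm$ and $\int_0^1\mu=y$, we have $\|N'(e_n)\|\le pm\nu_n$ by convexity, and $\|N(e_n)\|\le y\nu_n$. Also $\|Ae_n\|\le(1+q)\nu_n$, so

$$\|F(x_n)\|\le H+(1+q+y)\nu_n.\tag{3.4}$$

Applying (2.1) at the points $\bar x_n+\tau e_n$, we obtain

$$\|N'(e_n)e_n-N(e_n)\|\le\nu_n\int_0^1(\mu(1)-\mu(\tau))\,d\tau=(pm-y)\nu_n.$$

Equations (1.2) and (1.3) combine to

$$Ae_{n+1}=r_n+[N'(e_n)e_n-N(e_n)]-N'(e_n)(\bar x_{n+1}-\bar x_n)-N'(e_n)e_{n+1}.$$

Here $\|Ae_{n+1}\|=\nu_{n+1}$, $\|e_{n+1}\|\le\nu_{n+1}/p$ and $\|\bar x_{n+1}-\bar x_n\|\le H/p$. Taking norms proves (3.2).

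The right side of (3.2) increases with $\nu_n$ and equals $E+m$ at $\nu_n=1$. Since $z+m=1-m$, the last assertion follows. □

**Theorem 3.2.** *Assume (1.5), $0<\theta\le1/4$ and*

$$\Psi(\theta)\,\alpha<b.\tag{3.5}$$

*Then every sequence satisfying (1.3) and (1.4) is well defined, stays in $B(x_0,\bar r)$, and converges to the solution $x^*$ of Lemma 2.1. If $\kappa>0$, the order of convergence is at least $1+\kappa$.*

*Proof.* Condition (3.5) is (3.1) with $\Delta=\Gamma$. By Lemma 2.3, $E<z$ at every step $n\le\infty$. Lemma 3.1 and induction show that the iterates are well defined, lie in $B(x_0,\bar r)$, and satisfy $\nu_n\le1$.

Let $\nu=\limsup\nu_n$. Passing to the limit in (3.2) and using $\nu^{1+\kappa}\le\nu$, we find $(1-m)\nu\le(E+m)\nu$ with the parameters of step $\infty$. Since $E+m<1-m$, it follows that $\nu=0$. In the original norm,

$$\|x_n-x^*\|\le t^*-t_n+\frac{w\nu_n}{1-\Lambda(t^*)}\longrightarrow0.$$

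Finally, $F'$ is Lipschitz continuous near $x^*$ and $F'(x^*)$ is invertible. The assertion on the order therefore follows from (1.4) and the identity

$$F'(x_n)(x_{n+1}-x^*)=r_n+[F'(x_n)(x_n-x^*)-F(x_n)].\tag{3.6}$$

□

**Remark 3.3.** For $\kappa=1$, the criterion of [6, Theorem 3.2] requires $\omega\alpha\le1/\sqrt\eta$ and

$$\omega\alpha\le(1-\lambda)t-\sigma t^2-\omega\int_0^t\Lambda(u)\,du\quad\text{for some }t\in[0,R].\tag{3.7}$$

Here $\eta<1$, $0\le\lambda<1$, $\omega=1+\sqrt\eta$, and $\sigma=\eta\omega(1+\Lambda(R))^2/(1-\sqrt\eta)^2\ge\eta$. These conditions imply $\alpha<1/(4\eta)$, $t\ge\alpha$ and $\sqrt\eta\ge\theta$. Hence $\theta<1/4$ and $b\ge\omega\alpha+\eta\alpha^2\ge(1+2\theta)\alpha$.

For $\kappa=0$ and starting point $x_0$, the criterion of [7, Theorem 2.1] reads

$$\sup_{0<t<R}\frac{-h(t)}t\ge\frac{2\theta}{1+\theta}.\tag{3.8}$$

As $-h(t)\le\min\{t,b\}-\alpha$, it implies $b\ge\alpha(1+\theta)/(1-\theta)$.

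By (2.3), $\Psi(\theta)<1+2\theta$. So for every $L$, condition (3.5) is strictly weaker than the criterion of [6], and also than that of [7] when $\theta\le1/4$.

## 4. Optimality Analysis

In the examples we take $Y=X$, $x_0=0$, $\alpha=1/\theta$ and $\eta=\theta^{1+\kappa}$. Then (1.4) becomes $\|r_n\|\le(\theta\|F(x_n)\|)^{1+\kappa}$, and in particular $\|r_0\|\le1$. Any other pair $(\alpha,\eta)$ with the same $\theta$ is obtained by a dilation. The operators are defined on all of $X$, and $R$ is chosen with $\Lambda(R)\ge1$.

### 4.1. Arbitrary Banach Spaces

The operator constructed below is affine on a ball that contains its zero. The first residual carries the iterate just outside this ball, where it enters a cycle.

**Lemma 4.1.** *Let $f_0,f_+,f_-\in X$ be unit vectors. Let $P:X\to(\mathbb R^2,\|\cdot\|_1)$ be linear, with $\|P\|\le K$, $Pf_0=(1,0)$ and $Pf_\pm=(0,\pm1)$. Suppose that $y,z>0$ satisfy*

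$$6y\le1-z,\qquad y+z\le(\theta\|f_\pm+yf_\mp\|)^{1+\kappa}\quad\text{for both signs}.\tag{4.1}$$

*Then there is an operator $F$ for which (1.3) and (1.4) admit a 2-cycle starting at $x_1$. It satisfies (1.5) with positive nondecreasing functions $L$ whose constants $b$ are arbitrarily close to*

$$b_K=\frac{\alpha+1-d}K+\frac d{2mK^2},\qquad\text{where } m=\frac{1-z}2,\quad d=\frac{2y}m.$$

*Moreover, $b_1=\alpha+1+4yz/(1-z)^2$.*

*Proof.* By (4.1), $d\le2/3$. Put $c_0=\alpha+1-d$. Define $\Phi,\chi\in C^1(\mathbb R)$ as follows:

- $\Phi=0$ on $(-\infty,c_0]$, $\Phi''=m/d$ on $(c_0,\alpha+1)$, and $\Phi''=0$ on $(\alpha+1,\infty)$;
- $\chi(\xi)=\xi$ on $(-\infty,\alpha]$, $\chi''=-1/d$ on $(\alpha,\alpha+d)$, and $\chi''=0$ on $(\alpha+d,\infty)$.

Then $0\le\Phi'\le m$, $\Phi(\alpha+1)=y$ and $\Phi'(\alpha+1)=m$. Also $0\le\chi'\le1$, $\chi(\xi)\le\xi$ and $\chi\le\alpha+d/2\le c_0$.

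Hence $G(\xi,\zeta)=\Phi(\chi(\xi)+\zeta)$ vanishes when $\zeta\le0$, and also when $|\xi|+|\zeta|\le c_0$. Its gradient is Lipschitz continuous, and almost everywhere

$$G_{\zeta\zeta}=\Phi'',\qquad G_{\xi\zeta}=\Phi''\chi',\qquad G_{\xi\xi}=\Phi''\chi'^2+\Phi'\chi''.$$

All three have modulus at most $m/d$, because the two terms of $G_{\xi\xi}$ have opposite signs.

Define

$$F(x)=x-\alpha f_0+G(\xi,\zeta)f_-+G(\xi,-\zeta)f_+,\qquad(\xi,\zeta)=Px.\tag{4.2}$$

On each of the half-spaces $\pm\zeta\ge0$, only one nonlinear term is present. The norm of a bilinear form on $(\mathbb R^2,\|\cdot\|_1)$ is the largest modulus of its entries. Thus $F'$ has Lipschitz constant $K^2m/d$, and $F'=I$ on the ball $\|x\|\le c_0/K$.

A segment starting at a point $x$ of this ball needs length at least $c_0/K-\|x\|$ to leave it. So, for every $\varepsilon>0$, (1.5) holds with

$$L=\varepsilon+\frac{K^2m}d\,\mathbf 1_{(c_0/K,\infty)}.$$

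As $\varepsilon\to0$, the corresponding $b$ tends to $b_K$. Also $b_1=\alpha+1+dz/(2m)$, which is the stated value.

Let $x^\pm=\alpha f_0+f_\pm$. The step from $0$ to $x^+$ has residual $f_+$, which is admissible. Furthermore,

$$F(x^\pm)=f_\pm+yf_\mp,\qquad F'(x^\pm)(x^\mp-x^\pm)=f_\mp-f_\pm-2mf_\mp.$$

So the step from $x^\pm$ to $x^\mp$ has residual $(y+z)f_\mp$, which is admissible by (4.1). The sequence $0,x^+,x^-,x^+,\ldots$ therefore satisfies (1.3) and (1.4). □

**Theorem 4.2.** *Let $0<\theta\le1/4$. Then $1+\theta\le\Psi_X(\theta)\le\Psi(\theta)$ for every $X$, and $\Psi_X(\theta)=\Psi(\theta)$ for $X=(\mathbb R^3,\|\cdot\|_1)$.*

*Proof.* The upper bound is Theorem 3.2.

In $(\mathbb R^3,\|\cdot\|_1)$, let $f_0,f_+,f_-$ be the standard basis. The map $P$ of Lemma 4.1 then has norm $1$, and $\|f_\pm+yf_\mp\|=1+y$. Take a maximizer $y$ in (1.8) and put $z=Z(y)$. Lemma 2.2 gives (4.1), and $b_1=\alpha+1+\Gamma=\Psi(\theta)\alpha$. So no factor $c<\Psi(\theta)$ ensures convergence.

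For general $X$, choose a unit vector $f_0$ and a functional $\phi$ with $\|\phi\|=\phi(f_0)=1$. For $0<d<1$ set

$$F(x)=x-\alpha f_0-\frac1{2d}\big(\max\{\phi(x)-\alpha-1+d,\,0\}\big)^2f_0.$$

As above, (1.5) holds with $L=\varepsilon+d^{-1}\mathbf 1_{(\alpha+1-d,\infty)}$, and $b\to\alpha+1=(1+\theta)\alpha$ as $\varepsilon,d\to0$. The point $x_1=(\alpha+1)f_0$ is an admissible first iterate. There $\phi\circ F'(x_1)=0$ and $F(x_1)=(1-d/2)f_0$. Every further step would have $\|r_1\|\ge\phi(r_1)=\|F(x_1)\|$, which violates (1.4). Hence $\Psi_X(\theta)\ge1+\theta$. □

For instance, $\kappa=0$ and $\theta=1/4$ give $\alpha=4$, $y=z=1/7$ and $b_1=46/9$, in agreement with $\Psi(1/4)=23/18$.

### 4.2. Uniformly Nonsquare Spaces

A space $X$ is *uniformly nonsquare* [11] if there is $\delta\in(0,1]$ such that

$$\min\{\|u+v\|,\|u-v\|\}\le2-\delta\quad\text{whenever }\|u\|,\|v\|\le1.\tag{4.3}$$

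Examples are the Hilbert spaces and the spaces $L^p$, $1<p<\infty$.

**Theorem 4.3.** *Let $X$ be a real Banach space and fix $\kappa\in[0,1]$.*

*(i) If $X$ is not uniformly nonsquare, then $\Psi_X(\theta)>1+\theta$ for all $0<\theta\le1/4$.*

*(ii) If $X$ is uniformly nonsquare, then $\Psi_X(\theta)=1+\theta$ for all sufficiently small $\theta>0$.*

*Proof.* (i) For each $\varepsilon\in(0,1)$ there are unit vectors $f_0,f$ with $\|f_0\pm f\|\ge2-\varepsilon$. Applying norming functionals of $f_0\pm f$, we find

$$\|\xi f_0+\zeta f\|\ge(1-\varepsilon)(|\xi|+|\zeta|).$$

Extend the two functionals $\xi\pm\zeta$ from the span of $f_0,f$ to $X$ by the Hahn–Banach theorem. Since $|\xi|+|\zeta|=\max|\xi\pm\zeta|$, this yields a map $P$ as in Lemma 4.1, with $f_\pm=\pm f$ and $K=1/(1-\varepsilon)$.

Now $\|f_\pm+yf_\mp\|=1-y$, so (4.1) holds for some small $y=z>0$ independent of $\varepsilon$. As $\varepsilon\to0$, we have $b_K\to b_1>\alpha+1=(1+\theta)\alpha$.

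(ii) Suppose the assertion is false. By Theorem 4.2, there is then a sequence of problems on $X$ with $\theta\to0$ and $(1+\theta)\alpha<b$, each having an admissible iteration that breaks down or does not converge to $x^*$. All limits and symbols $o(1)$ below refer to this sequence of problems. We take $x_0=0$.

*Step 1: choice of an index.* Each problem satisfies (3.1) with $\Delta=0$. By the proof of Theorem 3.2, $E\ge z$ at some step $n\le\infty$. Take the first such step; if it is $\infty$, take instead a sufficiently large finite $n$. Lemmas 2.3 and 3.1 give $\nu_n\le1$ and $y,z,s<5\theta$.

Since $L$ is nondecreasing, $d_nL(t_n)\le2y$. Using also $\alpha=t_1\le t_n$, we get

$$d_n=w+d_n\Lambda(t_{n-1})\le(\theta+2y)t_n.$$

So we may assume that $t:=t_n/d_n\ge1$.

From now on we use the units of step $n$ and the notation $A,N,\mu$ from the proof of Lemma 3.1. We have $p\to1$, $\mu(1)<1/2$ and $\mu(1)\to1/2$. From $\int_0^1\mu=y$ and Lemma 2.3,

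$$\mu(1-v)\le\frac yv,\qquad\mu(1)-\mu(1-v)\le\frac v{2y},\qquad0<v\le1.\tag{4.4}$$

Put $c=\bar x_n/t$, so that $\|c\|\le1$. For $f\in X$ and $0\le\tau\le1$, the identity $\bar x_n+\tau f=(t-\tau)c+\tau(c+f)$ gives

$$\|\bar x_n+\tau f\|\le t+\tau(\|c+f\|-1).\tag{4.5}$$

Let $u=x_n-\bar x_n$ and $u'=x_{n+1}-\bar x_n$. Then $\|u\|\le1$, and (1.3), (3.3) and (3.4) yield

$$Au'=r_n-F(\bar x_n)-N(u)+N'(u)(u-u')=N'(u)(u-u')+o(1).\tag{4.6}$$

Since $\|N'(u)\|\le1/2$ and $\|Au'\|\ge p\|u'\|$, both $\|u'\|$ and $\|Au'\|$ are at most $1+o(1)$.

*Step 2: $\|c+u'\|\to2$.* Otherwise $\|c+u'\|\le2-\delta'$ along a subsequence, for some fixed $\delta'\in(0,1/2)$. By (4.5), $x_{n+1}$ lies in the closed ball $\mathcal B$ of radius $t+1-\delta'$ about $0$. Applying (2.1) to short pieces of a segment, we see that on $\mathcal B$ the derivative $F'$ has Lipschitz constant at most

$$\frac{\mu(1-\delta'/2)}{\delta'/2}\le\frac{4y}{\delta'^2}=o(1).$$

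For $0\le v\le1$ we have $h(t_n+d_nv)/w=H-pv+\int_0^v\mu\le H-pv/2$. Hence $\|x^*-\bar x_n\|\le2H/p=o(1)$, and $\mathcal B$ contains $B(x^*,1/4)$. With $A_*=F'(x^*)$, it follows that $\|A_*^{-1}\|\le1+o(1)$ and

$$A_*(x_{n+1}-x^*)=F(x_{n+1})+o(1)=Au'+o(1).$$

Suppose that $x_j\in\mathcal B$ and $\beta_j:=\|A_*(x_j-x^*)\|\le2$, as is true for $j=n+1$. The Lipschitz bound gives $\|F'(x_j)-A_*\|=o(1)$ and $\|F(x_j)\|\le(1+o(1))\beta_j$. Both terms on the right of (3.6), taken at index $j$, thus have norm $o(1)\beta_j$. So $\beta_{j+1}\le o(1)\beta_j$ uniformly in $j$, and $x_{j+1}\in B(x^*,1/4)$. By induction the iteration is well defined and converges to $x^*$, contrary to its choice.

*Step 3: a contradiction.* By Step 2, $\|u'\|\to1$, and the unit vector $f=-u'/\|u'\|$ satisfies $\|c-f\|\to2$. So (4.3) eventually gives

$$\|c+f\|\le2-\delta.\tag{4.7}$$

Let $\phi$ be a norming functional of $Au'$, and put $g=\phi\circ N$. By (4.6), $g'(u)u+g'(u)f\ge1-o(1)$. Each term is at most $1/2$, so both tend to $1/2$.

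Set $\lambda=\delta/5$, $\varepsilon=\lambda y$, $\tau_1=1-\varepsilon$ and $\tau_0=\tau_1-y/\lambda$; eventually $\tau_0>0$. Consider the parallelogram of points $\tau u+vf$ with $\tau_0\le\tau\le\tau_1$ and $0\le v\le\varepsilon$. On its four sides, (2.1) and (4.4) give, uniformly in $\tau$ and $v$,

$$\begin{aligned}g'(\tau_1u+vf)f&\ge g'(u)f-2[\mu(1)-\mu(\tau_1)]\ge\tfrac12-\lambda-o(1),\\ g'(\tau_0u+vf)f&\le\mu(1-y/\lambda)\le\lambda,\\ g'(\tau u)u&\ge g'(u)u-[\mu(1)-\mu(\tau)]\ge\mu(\tau)-o(1),\\ g'(\tau u+\varepsilon f)u&\le\mu(\varepsilon)+\mu(\tau+(1-\delta)\varepsilon)=\mu(\tau+(1-\delta)\varepsilon)+o(1).\end{aligned}$$

In the first line, (2.1) is applied twice at $\bar x_n+\tau_1u$. In the last line it is applied at $\bar x_n$ and then at $\bar x_n+\varepsilon f$, whose norm is at most $t+(1-\delta)\varepsilon$ by (4.5) and (4.7).

The integral of $g'$ around the parallelogram vanishes. Hence

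$$\begin{aligned}\varepsilon\big(\tfrac12-2\lambda-o(1)\big)&\le\int_{\tau_0}^{\tau_1}[\mu(\tau+(1-\delta)\varepsilon)-\mu(\tau)]\,d\tau+o(1)\frac y\lambda\\&\le\frac{(1-\delta)\varepsilon}2+o(1)\frac\varepsilon{\lambda^2}.\end{aligned}$$

Dividing by $\varepsilon$ and passing to the limit gives $\delta\le4\lambda=4\delta/5$, which is impossible. □

## 5. Application

By Lemma 2.2, for $0<\theta\le1/4$ we have

$$\Psi(\theta)=1+\theta+\frac{\theta^3}{(1-\theta)^2}\quad(\kappa=0),\qquad\theta^5\le\Psi(\theta)-1-\theta<1.6\,\theta^5\quad(\kappa=1).\tag{5.1}$$

We insert these values into Theorem 3.2 for the two functions $L$ considered in [6].

### 5.1. Kantorovich-Type Condition

If $L$ is constant and $R=1/L$, then $b=1/(2L)$.

**Corollary 5.1.** *Let $F'(x_0)^{-1}F'$ have Lipschitz constant $L$ on $B(x_0,1/L)\subseteq D$. If $0<\theta\le1/4$ and $2L\alpha\Psi(\theta)<1$, then the method (1.3), (1.4) succeeds. In particular, for $\kappa=1$ it suffices that*

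$$0<\eta\alpha\le\tfrac14,\qquad2L\alpha\big(1+\eta\alpha+1.6(\eta\alpha)^5\big)\le1.$$

For $\kappa=1$, $L=1$ and $\eta=1/4$, this admits all $\alpha\le0.449$, whereas (3.7) requires $\alpha\le2/27<0.075$ for every choice of $R$. For $\kappa=0$ and $\theta=1/4$, Corollary 5.1 admits $2L\alpha<18/23$, whereas (3.8) requires $2L\alpha\le9/25$.

### 5.2. γ-Condition

Let $\gamma>0$, $R=(1-1/\sqrt2)/\gamma$ and $L(u)=2\gamma/(1-\gamma u)^3$. Then $b=(3-2\sqrt2)/\gamma$. Since $L$ is increasing, the bound $\|F'(x_0)^{-1}F''(x)\|\le L(\rho(x))$ implies (1.5) by integration along segments.

**Corollary 5.2.** *Let $F$ be twice continuously differentiable on $B(x_0,R)\subseteq D$, with*

$$\|F'(x_0)^{-1}F''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}.$$

*If $0<\theta\le1/4$ and $\gamma\alpha\Psi(\theta)<3-2\sqrt2$, then the method (1.3), (1.4) succeeds.*

For $\kappa=0$ and $\theta=1/4$, this admits $\gamma\alpha\le0.134$, whereas (3.8) requires $\gamma\alpha<0.071$.
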